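# Smooth Robust Exponential Output Regulation on Matrix Lie Groups: a Nilradical Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which linear velocity measurements are needed for smooth robust output regulation of a fully actuated mechanical system on a matrix Lie group. The references are bounded trajectories of a right invariant exosystem with known frequencies, and the inertia is uncertain. The regulator receives relative error vectors that locally determine the error, and a linear function $H\xi$ of the body velocity. We prove that finite-dimensional $C^1$ regulators achieving locally exponentially stable regulation exist for all such exosystems if and only if $\ker H$ lies in the nilradical of the Lie algebra. In this sense error feedback alone suffices exactly for nilpotent Lie algebras, while on SO(3) and SE(3) a three-axis rate gyro is necessary and sufficient. The regulator constructed needs neither the absolute configuration nor persistence of excitation. When the condition fails, the obstruction already appears for arbitrarily small periodic references and arbitrarily small uncertainty.

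## 1 Introduction

The internal model principle of Francis and Wonham [1] and Davison [2] settles robust regulation for linear plants. Under stabilizability, detectability and non-resonance conditions, a regulator driven by the error alone achieves exponential tracking in spite of small parameter variations. The nonlinear theory started with Isidori and Byrnes [3]. Its smooth robust designs rest on an immersion assumption: the steady-state inputs of all admissible plants must solve one known differential equation, linear [4] or nonlinear [5]. Marconi, Praly and Isidori [6] removed this assumption for minimum-phase plants, using regulators that are only guaranteed to be continuous. On the negative side, Bin, Astolfi and Marconi [7] showed that smooth finite-dimensional regulators cannot in general withstand unstructured continuous perturbations. Zha and Zhang [8] showed that parametric uncertainty can rule out linear finite-dimensional internal models for linear time-varying plants.

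On Lie groups, constant biases can be rejected by integral action [9], and adaptive control makes an uncertain rigid body track a reference whose velocity and acceleration are given [10]. De Marco, Marconi, Hamel and Mahony [11] introduced the problem in which the reference is generated by an exosystem on the group and is seen only through relative measurements; see also [12, 13]. Their torque controller on SO(3) uses the absolute attitude, the angular velocity and the exact inertia. They left open robustness to uncertain inertia and to disturbances. This raises two questions: on which groups is robust regulation possible, and what must be measured besides the error?

This paper answers both for differentiable regulators, exponential stability and linear velocity sensors. Robust regulation is possible on every matrix Lie group, and what must be measured is *the velocity modulo the nilradical*. To our knowledge, no necessary condition on the measurements was previously known for this problem.

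The obstruction is easiest to see on SO(3) with error feedback. A body oscillating about a principal axis through the angle $\alpha\sin t$ needs the torque $-J_3\alpha\sin t$. If $J_3$ is uncertain, the regulator cannot know $\alpha$. A small transverse change of the reference, however, appears in the body frame modulated by $e^{\pm i\alpha\sin t}$. These signals span an infinite-dimensional space, and one linearized regulator would have to produce them all. The final dimension count is related to those in [7, 8]. Here it applies to every nonlinear $C^1$ regulator, under finite-dimensional uncertainty, and it has an exact converse.

For the converse we prove, rather than assume, an immersion whose coefficients depend on measured signals. Variable coefficients appear in the generalized immersion of [14], and the Noetherian argument is the one used for polynomial vector fields in [15]. The immersion is realized by the high-gain internal model of [5]. It is combined with a passive lead filter as in [16], and perturbed saddles are treated in the spirit of [17].

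Section 2 formulates the problem, and Section 3 states and proves the main result. Section 4 specializes it to rigid bodies and gives a second obstruction on SO(3), which needs neither uncertainty nor an exponential rate. Section 5 contains an example.

## 2 Notation and Problem Formulation

### 2.1 Notation and basic facts

Let $\mathbf G$ be a closed subgroup of $\mathrm{GL}(n,\mathbb R)$ with Lie algebra $\mathfrak g\ne0$. Matrices carry the inner product $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\mathbb P$ is the orthogonal projection onto $\mathfrak g$. We write $\mathrm{Ad}_Xa=XaX^{-1}$ and $\mathrm{ad}_ab=[a,b]$. The adjoint of $\mathrm{ad}_a:\mathfrak g\to\mathfrak g$ is $\mathrm{ad}^*_a$.

The *nilradical* $\mathfrak n$ is the largest nilpotent ideal of $\mathfrak g$, and $\pi:\mathfrak g\to\mathfrak g/\mathfrak n$ is the quotient map. By Engel's theorem, an ideal whose elements $a$ all have nilpotent $\mathrm{ad}_a$ is contained in $\mathfrak n$.

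A compact invariant set $\mathcal S$ is *locally exponentially stable* if there are $M,\lambda>0$ such that all solutions starting near $\mathcal S$ satisfy
$$\operatorname{dist}(x(t),\mathcal S)\le Me^{-\lambda t}\operatorname{dist}(x(0),\mathcal S),\qquad t\ge0 .$$

### 2.2 Problem formulation

The plant is the mechanical system
$$\dot X=X\xi,\qquad J\dot\xi=\mathrm{ad}^*_\xi J\xi+u+d(\xi,w,\mathrm{Ad}_X,\mathrm{Ad}_X^{-1}), \tag{1}$$
with $X\in\mathbf G$ and $\xi,u\in\mathfrak g$. The inertia $J$ is a symmetric positive definite operator on $\mathfrak g$. The disturbance $d$ is a polynomial map, affine in $\xi$. For a rigid body this covers viscous drag, uniform gravity, and harmonic loads in the body or inertial frame.

The exosystem is that of [11],
$$\dot X_d=(Cw)X_d,\qquad \dot w=Sw, \tag{2}$$
with $C:\mathbb R^m\to\mathfrak g$ linear and $S=-S^\top$. The error is $E=X^{-1}X_d$. Since (2) is right invariant, a constant offset can be absorbed into $X_d$, so the goal is $E=I$. Exact tracking requires the velocity and input
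$$\xi_d=\mathrm{Ad}_{X_d}^{-1}Cw,\qquad u_d=J\dot\xi_d-\mathrm{ad}^*_{\xi_d}J\xi_d-d(\xi_d,w,\mathrm{Ad}_{X_d},\mathrm{Ad}_{X_d}^{-1}). \tag{3}$$

The relative measurements are the columns of $Y=E\mathring Y$, where $\mathring Y=[\mathring y_1,\dots,\mathring y_\nu]$ is known. The choice $\mathring Y=I$ gives the whole error. In addition, $H\xi$ is measured, where $H$ is a linear map on $\mathfrak g$, possibly zero. A *regulator* is a system
$$\dot\zeta=f(\zeta,Y,H\xi),\qquad u=f_u(\zeta,Y,H\xi),\qquad \zeta\in\mathbb R^q. \tag{4}$$

**Assumption 1.** The state $(X_d,w)$ lies in a compact invariant set $\mathcal W$ of (2). The unknown parameter $p=(J,d)$ lies in a compact set $\mathcal P$, on which the degree of $d$ is bounded.

**Assumption 2.** The only $a\in\mathfrak g$ with $a\mathring Y=0$ is $a=0$.

**Definition 1.** A regulator *solves the robust regulation problem* for $(\mathcal W,\mathcal P)$ if, for each $p\in\mathcal P$, the closed loop on $\mathbf G\times\mathfrak g\times\mathbb R^q\times\mathcal W$ has a locally exponentially stable compact invariant set $\mathcal S_p$ that projects onto $\mathcal W$ and on which $E=I$.

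Invariance gives $\xi=\xi_d$ and $u=u_d$ on $\mathcal S_p$. No uniformity in $p$ is required. The set $\mathcal S_p$ need not be a graph over $\mathcal W$, so continua of steady states, as in adaptive control, are allowed.

## 3 A Necessary and Sufficient Condition

One small problem will serve as a test for all others. Take $w\in\mathfrak g^4$ with
$$\dot w_1=-w_2,\quad \dot w_2=w_1,\quad \dot w_3=-2w_4,\quad \dot w_4=2w_3,\quad Cw=w_1+\tfrac12w_4 .$$
The initial state $z_{a,b}=(I,(a,0,b,0))$ gives $Cw=(a+b\sin t)\cos t$, and hence
$$X_d(t)=\Gamma(\sin t),\qquad \frac{d\Gamma}{dx}=(a+xb)\Gamma,\qquad\Gamma(0)=I. \tag{5}$$
This solution is $2\pi$-periodic. The union $\mathcal W_\rho$ of these orbits over $|a|,|b|\le\rho$ is therefore compact and invariant. Given an inertia $J_0$ whose eigenvalues exceed $\rho$, put $\mathcal P_\rho=\{(J,0):|J-J_0|\le\rho\}$.

**Theorem 1.** *Under Assumption 2, the following are equivalent.*

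*(a) $\ker H\subset\mathfrak n$.*

*(b) For every exosystem (2) and all $(\mathcal W,\mathcal P)$ satisfying Assumption 1, a $C^\infty$ regulator solves the robust regulation problem.*

*(c) For some $J_0$ and some $\rho>0$, a $C^1$ regulator solves the robust regulation problem for $(\mathcal W_\rho,\mathcal P_\rho)$.*

Thus the least number of scalar linear velocity sensors for which (b) holds is $\dim\mathfrak g/\mathfrak n$.

| Group | Nilradical | Sensors needed |
|---|---|---|
| $\mathbb R^n$, tori, Heisenberg groups | $\mathfrak g$ | none |
| SE(2) | translations | 1 (yaw rate) |
| SO(3) | $0$ | 3 |
| SE(3) | translations | 3 (angular velocity) |
| SL(3) | $0$ | 8 |

**Remark 1.** When (a) fails, Theorem 1 does not exclude non-differentiable regulators, weaker notions of convergence, or solutions for particular exosystems. The obstruction does not arise for the kinematic plant of [11], whose velocity is the control input and hence known.

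The implication (b)⇒(c) is immediate. Sections 3.1 and 3.2 prove (a)⇒(b), and Section 3.3 proves (c)⇒(a).

### 3.1 The internal model

**Lemma 1.** *Under Assumption 1, let $o=(u_d,\pi\xi_d)$. There are an integer $N$ and a polynomial map $\phi$ such that*
$$o^{(N)}=\phi(o,\dot o,\dots,o^{(N-1)}) \tag{6}$$
*for every solution of (2) and every $p\in\mathcal P$.*

*Proof.* Put $A=\mathrm{Ad}_{X_d}$, $B=A^{-1}$ and $\xi_j=BCS^jw$, so that $\xi_0=\xi_d$. From $\dot X_d=X_d\xi_0$ one obtains
$$\dot\xi_j=\xi_{j+1}-[\xi_0,\xi_j],\qquad \dot A=A\,\mathrm{ad}_{\xi_0},\qquad \dot B=-\mathrm{ad}_{\xi_0}B,\qquad \dot w=Sw. \tag{7}$$
By the Cayley–Hamilton theorem, $\xi_m$ is a fixed linear combination of $\xi_0,\dots,\xi_{m-1}$. So (7) defines a derivation $L$ of the ring $\mathcal R$ of polynomials in the coordinates of $\xi_0,\dots,\xi_{m-1},A,B,w$.

Set $\mathfrak n^0=\mathfrak g$, $\mathfrak n^1=\mathfrak n$, and $\mathfrak n^{i+1}=[\mathfrak n,\mathfrak n^i]$ for $i\ge1$. Then $[\mathfrak n^i,\mathfrak n^j]\subset\mathfrak n^{i+j}$ for $i,j\ge0$, and $\mathfrak n^{s+1}=0$ for some $s\ge0$. Choose a basis $(e_\alpha)$ of $\mathfrak g$ and levels $|\alpha|\in\{0,\dots,s\}$ such that $\mathfrak n^i$ is spanned by the $e_\alpha$ with $|\alpha|\ge i$. The $e_\gamma$-component of $[e_\alpha,e_\beta]$ vanishes unless $|\alpha|+|\beta|\le|\gamma|$. Assign the following weights:

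- $|\alpha|$ to the $e_\alpha$-coordinate of each $\xi_j$;
- $1+s-|\alpha|$ to the entries in column $\alpha$ of $A$;
- $1+|\alpha|$ to the entries in row $\alpha$ of $B$;
- $1$ to the coordinates of $w$.

By (7), $L$ does not increase the weighted degree of any variable. It therefore preserves the space $\mathcal R_D$ of polynomials of weighted degree at most $D$. The variables of weight zero are exactly the coordinates of the $\pi\xi_j$, and $\mathcal R_0$ is the polynomial ring in these. Only finitely many monomials in the other variables have weight at most $D$. Hence $\mathcal R_D$ is a finitely generated $\mathcal R_0$-module, and it is Noetherian by Hilbert's basis theorem.

By (3) and $\dot\xi_0=\xi_1$, there is a finite list $\vartheta=(\vartheta_1,\dots,\vartheta_l)$ of elements of some $\mathcal R_D$ whose real span contains all components of $u_d$, for all $p$. The $\mathcal R_0$-submodules of $(\mathcal R_D)^l$ generated by $\vartheta,L\vartheta,\dots,L^j\vartheta$ increase with $j$, so they stabilize. For some $N\ge m$ there are thus $\alpha_j\in\mathcal R_0$ with $L^N\vartheta=\sum_{j<N}\alpha_jL^j\vartheta$. It follows that
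$$u_d^{(N)}=\sum_{j<N}\alpha_j\,u_d^{(j)}\qquad\text{for all }p\in\mathcal P. \tag{8}$$

The components of $L^N\pi\xi_0$ also lie in $\mathcal R_0$. Finally, $\pi\xi_{j+1}=L\pi\xi_j+[\pi\xi_0,\pi\xi_j]$. By induction, every element of $\mathcal R_0$ is a polynomial in $\pi\xi_0,\dots,L^{m-1}\pi\xi_0$. This gives (6). ∎

Write $z=(X_d,w,p)$ and $T(z)=(o,\dots,o^{(N-1)})$. The map $T$ is smooth, and $T(\mathcal W\times\mathcal P)$ is compact. Let $\eta=(\eta_1,\dots,\eta_N)$ with $\eta_j\in\mathfrak g\times\mathfrak g/\mathfrak n$. Choose smooth compactly supported maps $\phi_c$ and $\gamma$ that agree on $T(\mathcal W\times\mathcal P)$ with $\phi$ and with the $\mathfrak g$-component of $\eta_1$, respectively.

Under (a), $\pi\xi$ is a linear function of $H\xi$. We may therefore use the internal model
$$\dot\eta_j=\eta_{j+1}+\theta^j\binom Nj\big((u,\pi\xi)-\eta_1\big),\quad j=1,\dots,N,\qquad \eta_{N+1}:=\phi_c(\eta).$$
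We abbreviate it as $\dot\eta=F(\eta)+G_1u+G_2\pi\xi$. The map $F$ is globally Lipschitz, and Lemma 1 gives
$$\dot T=F(T)+G_1u_d+G_2\pi\xi_d,\qquad \gamma(T)=u_d. \tag{9}$$

Scale the $j$th block of an increment $\tilde\eta$ by $\theta^{1-j}$, with $\theta\ge1$, and call the result $\bar\eta$. In these coordinates, $F(\eta+\tilde\eta)-F(\eta)$ equals $\theta F_1\bar\eta$ plus a term of norm at most $\operatorname{Lip}(\phi_c)|\bar\eta|$. The matrix $F_1$ is independent of $\theta$, and its only eigenvalue is $-1$. A Lyapunov matrix for $F_1$ therefore provides, for large $\theta$, an inner product with norm $\|\cdot\|$ such that
$$\langle\!\langle\tilde\eta,F(\eta+\tilde\eta)-F(\eta)\rangle\!\rangle\le-\|\tilde\eta\|^2\qquad\text{for all }\eta,\tilde\eta. \tag{10}$$
We fix such a $\theta$.

### 3.2 The regulator and its domain of attraction

Consider the regulator with state $\zeta=(\eta,\Lambda)$ given by
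$$\begin{aligned}
u&=\gamma(\eta)+k^2\,\mathbb P\big((2Y-\mathring Y-\Lambda)Y^\top\big),\\
\dot\Lambda&=k(Y-\Lambda),\\
\dot\eta&=F(\eta)+G_1u+G_2\pi\xi .
\end{aligned} \tag{11}$$

As in [11], let $\ell(E)=\frac12|Y-\mathring Y|^2$. Its derivative in the direction $aE$ is $\langle g(E),a\rangle$, where $g(E)=\mathbb P((Y-\mathring Y)Y^\top)$. For $c>0$, let $\mathcal D$ be the connected component of $I$ in $\{\ell\le c\}$. Call $c$ *admissible* if $\mathcal D$ is compact, the critical points of $\ell$ in $\mathcal D$ are nondegenerate, and $I$ is the only local minimum among them.

The Hessian of $\ell$ at $I$ is $|a\mathring Y|^2$. By Assumption 2, all small $c$ are admissible, so the next theorem proves (a)⇒(b).

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $\ker H\subset\mathfrak n$, and let $c$ be admissible. Let $\mathcal K$ be a compact set of closed-loop states on which $E\in\mathcal D$ and $\ell(E)+\frac12|Y-\Lambda|^2<c$. Then there is $k^*$ such that the following hold for all $k\ge k^*$ and $p\in\mathcal P$.*

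1. *The set $\mathcal S_p=\{X=X_d,\ \xi=\xi_d,\ \eta=T(z),\ \Lambda=\mathring Y\}$ is invariant and locally exponentially stable, with constants independent of $p$.*
2. *All solutions starting in $\mathcal K$ are bounded.*
3. *For each initial exosystem state, these solutions converge exponentially to $\mathcal S_p$, except for a set of initial values $(X,\xi,\zeta)$ of measure zero. There are no exceptions if $I$ is the only critical point in $\mathcal D$.*

*Proof.* We first show that the mechanical error settles near a critical point of $\ell$, whatever the internal model does. We then treat the identity and the other critical points separately. The constants $M$, $M_1$, $\kappa$ and $\kappa_i$ are positive and independent of $z$, of $k\ge1$, and of the small radius $\delta$ introduced below.

*Step 1: error dynamics.* Let $v=\xi-\mathrm{Ad}_E\xi_d$. Then
$$\dot E=-vE,\qquad J\dot v=\mathrm{ad}^*_vJv+u-u_d+r(z,E,v), \tag{12}$$
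where
$$r=\mathrm{ad}^*_\xi J\xi-\mathrm{ad}^*_vJv+d-J\mathrm{Ad}_E\dot\xi_d+J[v,\mathrm{Ad}_E\xi_d]+u_d .$$
The map $r$ is smooth and affine in $v$, and $r(z,I,0)=0$.

Put $\omega=v/k$, $\Theta=Y-\Lambda$ and $x=(E,\omega,\Theta)$. A prime denotes differentiation with respect to $kt$. One has
$$E'=-\omega E,\qquad \Theta'=-\omega Y-\Theta,\qquad J\omega'=\mathrm{ad}^*_\omega J\omega+g(E)+\mathbb P(\Theta Y^\top)+\Delta_1, \tag{13}$$
with $\Delta_1=k^{-2}\big(\gamma(\eta)-u_d+r(z,E,k\omega)\big)$. Define
$$V=\ell(E)+\tfrac12\langle\omega,J\omega\rangle+\tfrac12|\Theta|^2,\qquad Q=\big(|g(E)|^2+|\omega|^2+|\Theta|^2\big)^{1/2}.$$
The set $K=\{E\in\mathcal D,\ V\le c\}$ is compact, jointly with $p$. Since $\gamma$ is bounded, $|\Delta_1|\le M/k$ on $K$ for every $\eta$.

*Step 2: a strict Lyapunov function.* Assumption 2 and the identity $\omega Y=E(\mathrm{Ad}_E^{-1}\omega)\mathring Y$ give $|\omega Y|^2\ge\kappa_0|\omega|^2$ on $\mathcal D$. For $\Delta_1=0$, differentiation on $K$ yields
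$$\begin{aligned}
V'&=-|\Theta|^2,\\
\langle\Theta,\omega Y\rangle'&\le-\kappa_0|\omega|^2+M|\Theta|Q,\\
\langle J\omega,g\rangle'&\ge|g|^2-M|\omega|^2-M|\Theta|Q .
\end{aligned}$$
Set $W=V+\epsilon^2\langle\Theta,\omega Y\rangle-\epsilon^3\langle J\omega,g\rangle$, and use $2M\epsilon^2|\Theta|Q\le\frac12|\Theta|^2+2M^2\epsilon^4Q^2$. For a fixed small $\epsilon$, and with $\Delta_1$ restored, this gives
$$W'\le-2\kappa Q^2+MQ|\Delta_1|\qquad\text{on }K. \tag{14}$$

Let $c_0<c$ be the maximum of $\ell+\frac12|\Theta|^2$ on $\mathcal K$. Choose $c_1\in(c_0,c)$ different from the finitely many critical values of $\ell$ on $\mathcal D$. We take $\epsilon$ small enough that $|W-V|<\frac12\min(c-c_1,c_1-c_0)$ on $K$, and that $W$ has a positive definite Hessian at $(I,0,0)$.

On $K\cap\{W=c_1\}$, $Q$ is bounded away from zero, so $W'<0$ there for large $k$. On $K_1=K\cap\{W\le c_1\}$ one has $V<c$. Hence $K_1$ is forward invariant. It contains the initial values from $\mathcal K$ for large $k$, because $\omega(0)=O(1/k)$. Thus $x$, $u$ and $\xi$ are bounded, and by (10) so is $\eta$. This proves claim 2.

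*Step 3: settling near a critical point.* The zeros of $Q$ in $K_1$ are finitely many points $x_j=(E_j,0,0)$, with $E_0=I$. Fix charts centred at them, and let $B_j(\delta)$ be the closed coordinate balls. For small $\delta$ these are disjoint and lie in $K_1$. By nondegeneracy, $Q$ is comparable to $|x|$ on each of them.

Let $\delta'<\delta/2$. For large $k$, (14) gives $W'\le-\kappa Q^2$ outside the balls $B_j(\delta')$. A solution outside these balls therefore reaches one of them in finite time.

The speed $|x'|$ is bounded on $K$. Each passage from $B_j(\delta/2)$ to the boundary of $B_j(\delta)$ thus lowers $W$ by at least some $\beta>0$ that is independent of $\delta'$ and $k$. Choose $\delta'$ so that $|W-\ell(E_j)|<\beta/3$ on each $B_j(\delta')$. An excursion from $B_j(\delta')$ that leaves $B_j(\delta)$ then ends in a ball $B_i(\delta')$ with $\ell(E_i)<\ell(E_j)$. This can happen only finitely often. Hence, for any small $\delta$ and all sufficiently large $k$, every solution from $\mathcal K$ eventually stays in one $B_j(\delta)$.

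*Step 4: the identity.* Let $\psi=(\eta-T-G_1Jv)/k$. By (9), (11) and (12), the input $u$ cancels in its derivative:
$$\psi'=k^{-2}\big(F(T+k\psi)-F(T)\big)+\Delta_2, \tag{15}$$
$$\Delta_2=k^{-2}\big(F(\eta)-F(T+k\psi)+G_2\pi(\xi-\xi_d)-G_1r\big)-G_1\mathrm{ad}^*_\omega J\omega .$$
Here $\eta=T+k\psi+kG_1J\omega$ and $\xi=k\omega+\mathrm{Ad}_E\xi_d$. For $x\in B_j(\delta)$ and arbitrary $\psi$, the Lipschitz constants with respect to $(x,\psi)$ are therefore at most
$$M/k\ \text{ for }\Delta_1\text{ and the first term of (15)},\qquad M(\delta+1/k)\ \text{ for }\Delta_2. \tag{16}$$

At $x=x_0$, $\Delta_2$ vanishes for all $\psi$, and $\Delta_1$ vanishes for $\psi=0$. Hence $\mathcal S_p=\{x=x_0,\psi=0\}$ is invariant. On $B_0(\delta)$, $W$ is comparable to $|x|^2$. For large $k$, (10), (14) and (16) give, in the sense of upper Dini derivatives,
$$(\sqrt W)'\le-\kappa_1\sqrt W+\frac{M_1}k\|\psi\|,\qquad \|\psi\|'\le-\frac1k\|\psi\|+M_1\Big(\delta+\frac1k\Big)\sqrt W .$$
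For small $\delta$ and large $k$, the function $\mathcal L=\sqrt W+2M_1\|\psi\|$ thus satisfies $\mathcal L'\le-\mathcal L/(2k)$. So $\mathcal L$ decays at least like $e^{-t/2}$ while $x\in B_0(\delta)$.

For fixed $k$, $\mathcal L$ is comparable near $\mathcal S_p$ to the distance from $\mathcal S_p$, uniformly in $p$. This proves claim 1. It also shows that every solution eventually staying in $B_0(\delta)$ converges exponentially to $\mathcal S_p$.

*Step 5: the other critical points.* Let $j\neq0$. Let $A_j$ be the linearization at $x_j$ of (13) with $\Delta_1=0$. Let $W_j$ be the quadratic Taylor term of $W$ at its critical point $x_j$. The second-order terms of (14) give
$$DW_j(x)A_jx\le-\kappa_2|x|^2 .$$
Since $E_j$ is nondegenerate and not a minimum, there is a direction $x^-$ with $W_j(x^-)<0$.

Take two solutions with the same exosystem trajectory that stay in $B_j(\delta)$ from some time on. Let $(\tilde x,\tilde\psi)$ be their difference. By (16),
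$$|\tilde x'-A_j\tilde x|+|\tilde\psi'|\le M(\delta+1/k)(|\tilde x|+|\tilde\psi|).$$
Put $\mathcal V=-W_j(\tilde x)-|\tilde\psi|^2$. Where $\mathcal V>0$ one has $|\tilde\psi|\le M|\tilde x|$. For small $\delta$ and large $k$ it follows there that $\mathcal V'\ge\frac12\kappa_2|\tilde x|^2\ge\kappa_3\mathcal V$. As $\mathcal V$ is bounded above, it can never be positive.

Fix an integer time, and consider the states $(x,\psi)$ whose solutions stay in $B_j(\delta)$ from that time on. They form a closed set that meets every line parallel to $(x^-,0)$ at most once. By Fubini's theorem this set has measure zero. So does its preimage at time $0$, because the solution map is a local diffeomorphism. A countable union over times and over $j\neq0$ proves claim 3. ∎

### 3.3 Necessity

We first show that every direction outside $\mathfrak n$ changes the spectrum of $\mathrm{ad}$, even at points subject to a constraint imposed by the inertia. Write $\chi_j(a)=\operatorname{tr}(\mathrm{ad}_a^j)$ for $j\ge1$.

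**Lemma 2.** *Let $h\notin\mathfrak n$ and let $J_0$ be any inertia. There are $j$ and arbitrarily small $a_0\ne0$ such that $\mathrm{ad}^*_hJ_0a_0=0$ and $s\mapsto\chi_j(a_0+sh)$ is not constant.*

*Proof.* The space $\mathfrak v=\{a:\mathrm{ad}^*_hJ_0a=0\}$ is the $J_0$-orthogonal complement of $[h,\mathfrak g]$. It is nonzero because $\mathrm{ad}_h$ is singular. For each $j$, the set of $a\in\mathfrak v$ for which $\chi_j(a+sh)$ depends on $s$ is open in $\mathfrak v$ and invariant under nonzero scaling. It suffices to show that one of these sets is nonempty.

Suppose instead that $\chi_j(a+sh)=\chi_j(a)$ for all $j$, $s$ and $a\in\mathfrak v$. The map $(y,a)\mapsto\exp(\mathrm{ad}_y)(h+a)$ from $\mathfrak g\times\mathfrak v$ to $\mathfrak g$ is a submersion at the origin. For small $x\in\mathfrak g$ we can therefore write $h+x=\exp(\mathrm{ad}_y)(h+a)$ with $a=O(|x|)$. Since $\chi_j$ is invariant under automorphisms,
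$$\chi_j(h+x)=\chi_j(h+a)=\chi_j(a)=O(|x|^j).$$
The left side is a polynomial in $x$ of degree at most $j$, whose part of degree $j$ is $\chi_j(x)$. Hence $\chi_j(h+x)=\chi_j(x)$ for all $x\in\mathfrak g$. By homogeneity, $h$ belongs to
$$\mathfrak i=\{y:\ \chi_j(x+sy)=\chi_j(x)\text{ for all }x,s,j\}.$$
This is a linear subspace invariant under automorphisms, so it is an ideal. Taking $x=0$ shows that $\mathrm{ad}_y$ is nilpotent for every $y\in\mathfrak i$. Thus $h\in\mathfrak i\subset\mathfrak n$, a contradiction. ∎

*Proof of (c)⇒(a).* Suppose that a $C^1$ regulator of order $q$ solves the test problem and that $h\in\ker H\setminus\mathfrak n$. We construct many pairs of references and plants that share one steady-state regulator trajectory. We then show that the linearization along it must generate $q+1$ independent signals from vanishing inputs.

*Step 1: indistinguishable pairs.* Take $a_0$ from Lemma 2 with $|a_0|<\rho$, and put $\mu=J_0a_0$ and $a_s=a_0+sh$. With $r_s=\mu-J_0a_s$, define for small $s$
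$$J_s=J_0+\frac{r_s\otimes a_s+a_s\otimes r_s}{|a_s|^2}-\frac{\langle r_s,a_s\rangle}{|a_s|^4}\,a_s\otimes a_s,\qquad J_{s,\sigma}=J_s+\sigma\Pi_s .$$
Here $(a\otimes b)y=\langle b,y\rangle a$, and $\Pi_s$ is the orthogonal projection onto $a_s^\perp$. Restrict $(s,\sigma)$ to a small square $[0,s_0]^2$. Then $0<|a_s|\le\rho$, $(J_{s,\sigma},0)\in\mathcal P_\rho$, and $J_{s,\sigma}a_s=\mu$.

The reference starting at $z_{a_s,0}$ has $\xi_d=a_s\cos t$. Since $Hh=0$ and $\mathrm{ad}^*_h\mu=0$, tracking it with inertia $J_{s,\sigma}$ gives
$$Y=\mathring Y,\qquad H\xi=Ha_0\cos t,\qquad u=-\mu\sin t-\mathrm{ad}^*_{a_0}\mu\,\cos^2t. \tag{17}$$
These signals do not depend on $(s,\sigma)$.

*Step 2: a common steady state.* Let $\mathcal N\subset\mathbb R^q$ be the set of initial states from which (4), driven by the measurements in (17), produces the input in (17) for all $t\ge0$. For every $(s,\sigma)$, each element of $\mathcal N$ yields a closed-loop solution with zero error.

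Let $\mathcal S_{s,\sigma}$ be the set of Definition 1 for the inertia $J_{s,\sigma}$, and put
$$\Sigma_{s,\sigma}=\{\zeta:(I,a_s,\zeta,z_{a_s,0})\in\mathcal S_{s,\sigma}\}.$$
This is a nonempty subset of $\mathcal N$.

Choose a countable dense subset $\{\zeta^l\}$ of $\mathcal N$. For each $(s,\sigma)$ there is an index $l(s,\sigma)$ such that $(I,a_s,\zeta^l,z_{a_s,0})$ is attracted by $\mathcal S_{s,\sigma}$. Along this solution the plant and exosystem states are $2\pi$-periodic, and the regulator trajectory $\zeta^l(t)$ depends only on $l$. Therefore the sequence $\zeta^l(2\pi j)$ is bounded, and all its limit points lie in $\Sigma_{s,\sigma}$.

There are only countably many indices. So for each $s$ there are two values $\sigma_s\ne\sigma_s'$ with the same index. Moreover, this index is the same for all $s$ in some infinite set $\mathcal T$. A limit point $\zeta_*$ of the corresponding sequence satisfies
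$$\zeta_*\in\Sigma_{s,\sigma_s}\cap\Sigma_{s,\sigma'_s}\qquad\text{for all }s\in\mathcal T. \tag{18}$$

The regulator trajectory from $\zeta_*$ is bounded. Linearizing (4) along it gives a single system
$$\dot{\tilde\zeta}=\mathcal A(t)\tilde\zeta+\mathcal B(t)\tilde y,\qquad \tilde u=\mathcal C(t)\tilde\zeta+\mathcal E(t)\tilde y, \tag{19}$$
with bounded continuous coefficients. Here $\tilde y$ is the variation of $(Y,H\xi)$.

*Step 3: varying the reference.* Fix $s\in\mathcal T$ and write $a=a_s$. Let $J$ be either of the two inertias in (18). Start the closed loop at $(I,a,\zeta_*,z_{a,\epsilon b})$, and let $\partial$ denote the derivative in $\epsilon$ at $0$. This derivative exists because the closed loop is $C^1$. It is linear in $b$, and we extend it complex-linearly.

The initial state is within $|\epsilon||b|$ of the invariant set. Exponential stability gives $|E-I|+|\xi-\xi_d|\le M|\epsilon|e^{-\lambda t}$ for small $\epsilon$. Hence
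$$\partial Y(t)\to0,\qquad \partial\xi(t)-\partial\xi_d(t)\to0\qquad\text{as }t\to\infty. \tag{20}$$
Differentiating (1) gives
$$\partial u=J\frac d{dt}\partial\xi-\cos t\,\big(\mathrm{ad}^*_aJ\,\partial\xi+\mathrm{ad}^*_{\partial\xi}\mu\big). \tag{21}$$

By (5), $\xi_d=\cos t\;\mathrm{Ad}^{-1}_{\Gamma(x)}(a+\epsilon xb)$ at $x=\sin t$. The $x$-derivative of $\mathrm{Ad}^{-1}_{\Gamma(x)}(a+\epsilon xb)$ is $\epsilon\,\mathrm{Ad}^{-1}_{\Gamma(x)}b$. Therefore
$$\partial\xi_d=\beta(\sin t)\cos t,\qquad \beta(x)=\int_0^x\exp(-y\,\mathrm{ad}_a)\,b\,dy .$$

Now subtract the variations obtained for the two inertias, and divide by $\sigma_s'-\sigma_s$. The term $\partial\xi_d$ is the same for both, so it cancels from the measurements. By (20) and (21), we obtain a solution of (19) with
$$\tilde y\to0,\qquad \tilde u=\varphi(\sin t)+\dot\varepsilon_1+\varepsilon_2,\qquad \varepsilon_1,\varepsilon_2\to0, \tag{22}$$
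where
$$\varphi(x)=-x\,\Pi_s\beta(x)+(1-x^2)\Big(\Pi_s\frac{d\beta}{dx}(x)-\mathrm{ad}^*_a\Pi_s\beta(x)\Big).$$

*Step 4: independent signals.* The nonconstant polynomial $\chi_j(a_s)$ takes infinitely many values on $\mathcal T$. The operators $\mathrm{ad}_{a_s}$, $s\in\mathcal T$, therefore have infinitely many eigenvalues in total. Choose $q+1$ distinct nonzero ones $\lambda_i$, with corresponding $s_i\in\mathcal T$ and complex eigenvectors $b_i$.

For these choices, $\beta(x)=(1-e^{-\lambda_ix})b_i/\lambda_i$. Consequently
$$\varphi_i(x)=P_i(x)+e^{-\lambda_ix}Q_i(x),$$
where $P_i,Q_i$ are vector polynomials and $Q_i(1)=\Pi_{s_i}b_i/\lambda_i$. This vector is nonzero, since $b_i$ is not a multiple of $a_{s_i}\in\ker\mathrm{ad}_{a_{s_i}}$. Exponentials with distinct exponents are independent over the polynomials. Hence $\varphi_1,\dots,\varphi_{q+1}$ are linearly independent on $[-1,1]$.

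*Step 5: the contradiction.* Let $(\tilde\zeta_i,\tilde y_i,\tilde u_i)$ be the corresponding solutions of (19). For each integer $j\ge0$, the $q+1$ vectors $\tilde\zeta_i(2\pi j)\in\mathbb C^q$ are dependent. Choose a unit vector $c^j\in\mathbb C^{q+1}$ with $\sum_ic_i^j\tilde\zeta_i(2\pi j)=0$.

Since $\tilde y_i\to0$, Gronwall's inequality applied to (19) gives
$$\sum_ic^j_i\,\tilde u_i(2\pi j+t)\to0\qquad\text{uniformly for }t\in[0,2\pi].$$
Pass to a subsequence with $c^j\to c\ne0$, integrate, and use (22). One obtains
$$\int_0^t\sum_ic_i\varphi_i(\sin\tau)\,d\tau=0\qquad\text{for all }t\in[0,2\pi].$$
This contradicts Step 4 and completes the proof of Theorem 1. ∎

## 4 The Special Cases of SO(3) and SE(3)

### 4.1 Regulation with a rate gyro

On SO(3), let $\mathcal M=\sum_i\mathring y_i\mathring y_i^\top$. On SE(3), let the $\mathring y_i=(m_i,1)$ be landmarks with centroid $\bar m$, and let $\mathcal M=\sum_i(m_i-\bar m)(m_i-\bar m)^\top$.

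**Proposition 1.** *Let $\mathbf G$ be SO(3) or SE(3), let Assumption 1 hold, and let $\mathcal M$ have three distinct eigenvalues. If the angular velocity is measured, the conclusions of Theorem 2 hold for every compact set $\mathcal K$ of initial states. If $H\xi$ does not determine the angular velocity, no $C^1$ regulator solves the test problem.*

*Proof.* The nilradical is $0$ for $\mathfrak{so}(3)$ and consists of the translations for $\mathfrak{se}(3)$. In both cases $\pi\xi$ is the angular velocity. Assumption 2 holds because $\operatorname{rank}\mathcal M\ge2$.

On SO(3), $\ell(R)=\operatorname{tr}((I-R)\mathcal M)$. Its critical points are $I$ and the half-turns about the eigenvectors of $\mathcal M$ [11]. Let $\lambda_1,\lambda_2,\lambda_3$ be the eigenvalues of $\mathcal M$. At the $i$th half-turn the Hessian has eigenvalues $-(\lambda_j+\lambda_l)$, $\lambda_i-\lambda_j$ and $\lambda_i-\lambda_l$, where $\{i,j,l\}=\{1,2,3\}$. All are nonzero, and the first is negative.

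On SE(3), with translation $y$, one has $\ell=\operatorname{tr}((I-R)\mathcal M)+\frac\nu2|y+(R-I)\bar m|^2$. This function is proper, and the second term adds three positive directions to each Hessian.

Thus every $c$ is admissible on both groups. Since the groups are connected, any compact $\mathcal K$ satisfies the hypothesis of Theorem 2 for large $c$. The last claim follows from Theorem 1. ∎

This answers the robustness question of [11] for uncertain inertia and for disturbances of the form allowed in (1). It also removes the need for the absolute attitude. In contrast with the known-inertia design of [11], the gain depends on $\mathcal K$.

### 4.2 Error feedback with known inertia

The designs in [11] stabilize a set on which the regulator state is a function of the exosystem state. With $C^1$ error feedback this is impossible, even if the inertia is known and no rate of convergence is required. We identify $\mathfrak{so}(3)$ with $\mathbb R^3$ through $a\mapsto a_\times$, and write $R,\Omega$ for $X,\xi$.

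**Proposition 2.** *Let $\mathbf G=\mathrm{SO}(3)$, $H=0$ and $d=0$, and fix any $J$. Let $w\in\mathbb R^3$, $Cw=w_\times$, $S=a_\times\ne0$, and $\mathcal W=\mathrm{SO}(3)\times\{|w|\le\rho\}$ with $\rho>0$. No $C^1$ regulator makes a compact set of the form*
$$\mathcal S=\{R=R_d,\ \Omega=R_d^\top w,\ \zeta=\sigma(R_d,w),\ (R_d,w)\in\mathcal W\}$$
*invariant and locally attractive.*

*Proof.* Suppose that such a regulator exists. The map $\sigma$ is continuous because its graph is compact. After a rotation of the inertial frame, we may assume that $a$ is an eigenvector of $J$. The exosystem solutions are quasi-periodic:
$$w(t)=\exp(ta_\times)w(0),\qquad R_d(t)=\exp(ta_\times)\exp\big(t(w(0)-a)_\times\big)R_d(0).$$

We claim that $\sigma$ is constant on any connected set of exosystem states that generate the same signal $u_d(\cdot)$. Let $z,z'$ be two nearby states of such a set. The regulator trajectory $\sigma(z(t))$ also tracks the reference $z'(t)$ exactly, and this solution starts near $\mathcal S$. Hence $\sigma(z(t))-\sigma(z'(t))\to0$. The pair $(z(t),z'(t))$ is recurrent, so $\sigma(z)=\sigma(z')$. This proves the claim.

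The states $(\exp(\theta a_\times),sa)$, with $\theta\in\mathbb R$ and $s$ small, form a connected invariant set of steady spins with $u_d=0$. On this set $\sigma$ is a constant $\zeta_0$, which is an equilibrium of $\dot\zeta=f(\zeta,\mathring Y,0)$. Let $\mathcal A$ be the Jacobian at $\zeta_0$.

Now take $a'\perp a$ with $a'\neq0$, and put $b=(s-1)a+\epsilon a'$ for small $s$ and $\epsilon\ne0$. The states
$$z_\theta=\big(\exp(\theta a_\times),\ \exp(\theta a_\times)(a+b)\big)$$
all generate $\Omega_d=\exp(-tb_\times)a+b$, so $\sigma$ is constant on them. After the time $t_\epsilon=2\pi/|b|$, the state $z_0$ has moved to $z_{t_\epsilon}$. Therefore $\zeta_\epsilon(t)=\sigma(z_0(t))$ is a $t_\epsilon$-periodic solution of $\dot\zeta=f(\zeta,\mathring Y,0)$. It tends to $\zeta_0$ as $\epsilon\to0$.

This solution is not constant. Indeed, $|\ddot\Omega_d|=|b||\dot\Omega_d|\ne0$ and $|\Omega_d|=|sa+\epsilon a'|$ is small, so $\dot u_d=J\ddot\Omega_d+O(|\Omega_d||\dot\Omega_d|)$ is nonzero.

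We finish with the virtual period argument of [18]. The function $\dot\zeta_\epsilon/|\dot\zeta_\epsilon(0)|$ solves the variational equation, is periodic, and has zero mean. Along a sequence $\epsilon\to0$ it converges to a nonzero solution of $\dot y=\mathcal Ay$ with zero mean and period $2\pi/((1-s)|a|)$. So $\mathcal A$ has an eigenvalue $ij(1-s)|a|$ for some integer $j\ne0$. This is possible for only countably many $s$, whereas $s$ ranges over an interval. ∎

## 5 An Illustrative Example

Consider a planar vehicle on SE(2), and write $\xi_d=(\Omega,V)$ with yaw rate $\Omega\in\mathbb R$ and linear velocity $V\in\mathbb C$. For an exosystem with $S^2=-I$, the first equation of (7) becomes
$$\ddot\Omega=-\Omega,\qquad \ddot V=-V-i(\Omega\dot V-\dot\Omega V).$$
Once the yaw rate is known, the equation for $V$ is linear.

For $d=0$ and any inertia, the components of $u_d$ are combinations of the 15 monomials of degree at most two in the real coordinates of $(V,\dot V)$. The coefficients are polynomials in $(\Omega,\dot\Omega)$. These combinations form a module closed under differentiation, and the argument of Lemma 1 gives (8) with coefficients $\alpha_j(\Omega,\dot\Omega)$. A yaw gyro thus suffices, without any estimate of the mass or moment of inertia.

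Measuring both components of the linear velocity instead leaves a rotation in $\ker H$. By Theorem 1, no $C^1$ regulator then solves the two-frequency test problem.

## 6 Conclusion

For bounded references with known frequencies, smooth robust exponential regulation on a matrix Lie group is possible for all exosystems exactly when the linear velocity sensors determine the velocity modulo the nilradical. The construction uses high gain, and the Noetherian argument gives no explicit bound on its order. The least order remains to be determined, as does the corresponding criterion for nonlinear sensors and underactuated systems.
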